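# Hausdorff Matching and Affine Images: A Short Proof of Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Llanas and Sainz proved that three families of sets in $\mathbb R^3$ are Lipschitz continuous in the Hausdorff metric: axis-parallel boxes, balls, and the rigid copies of a compact set, parametrized by Euler angles and a translation. We derive all three cases from one elementary lemma, using no derivatives, projections or formulas for Hausdorff distances. The constants are at least as good as the original ones. As complements, we find the best constants for boxes, balls and rigid copies of a finite set, and we give compact search domains that require no convexity.

**Key words:** Euler angles, Hausdorff matching, Lipschitz constants, search domains

## 1. Introduction

A common way to recognize an object is to adjust the position or size of a model until it fits as closely as possible. When the misfit is a Lipschitz function of the adjustable parameters, with a known constant, global optimization methods can minimize it to any prescribed accuracy [4]. Here the misfit is the Hausdorff distance.

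Write $\mathcal H(\mathbb R^N)$ for the collection of nonempty compact subsets of $\mathbb R^N$. It is a metric space [1] under

$$H(K,K')\equiv\max\Big\{\max_{\mathbf x\in K}\min_{\mathbf y\in K'}\|\mathbf x-\mathbf y\|,\ \max_{\mathbf y\in K'}\min_{\mathbf x\in K}\|\mathbf x-\mathbf y\|\Big\}.$$

Given a target $K^*\in\mathcal H(\mathbb R^N)$ and a family $\{K(\mathbf s)\}\subset\mathcal H(\mathbb R^N)$, the matching problem is to minimize

$$F(\mathbf s)\equiv H(K^*,K(\mathbf s)). \tag{1}$$

The family is *Lipschitz continuous with constant $L$* if $H(K(\mathbf s),K(\mathbf s'))\leqslant L\|\mathbf s-\mathbf s'\|$ for all parameter vectors $\mathbf s,\mathbf s'$.

For finite sets, computational geometry offers exact algorithms under translation [6] and constant-factor approximations under rigid motion [3]. Llanas and Sainz [8] proposed Lipschitz optimization instead, for the following families in $\mathbb R^3$:

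- ($\mathcal A$) Axis-parallel boxes, given by a corner and three edge lengths.
- ($\mathcal B$) Closed balls (called spheres in [8]), given by center and radius.
- ($\mathcal C$) Rigid copies of a set $K_0\in\mathcal H(\mathbb R^3)$, given by three Euler angles and a translation.

Their main result [8, Theorems 1, 2 and 4] is that these families are Lipschitz continuous. The constants they obtain are, respectively,

$$\sqrt2,\qquad \sqrt2,\qquad 1+(6\sqrt3+\sqrt6)\,\mu,\quad\text{where }\mu\equiv\max_{\mathbf v\in K_0}\|\mathbf v\|_\infty. \tag{2}$$

Their proof is the only one we know of the whole statement, but there are several related estimates for rotations.

- In [8], each family has its own argument.
  - Boxes rest on a vertex formula for the Hausdorff distance between polytopes (Lemmas 2, 3 and 6 there).
  - Balls rest on an exact computation of the distance, by cases and with projections onto convex sets (Lemmas 4 and 5).
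  - For rigid copies, the two images of each point are compared (Lemma 7). The nine entries of the rotation matrix are then estimated by the mean value theorem, and the bounds are converted between norms (Lemmas 8 and 9).
- In exponential coordinates, rather than Euler angles:
  - Hartley and Kahl [5] bound the angle between two rotations. Yang et al. [12] use this bound for point set registration.
  - Oles, Cecil and Vixie [9] bound the variation of (1) under isometries in every dimension, using the integral formula for the derivative of the matrix exponential.
- For products of rotations about axes:
  - Steininger and Yurkevich [11, Lemma 10] treat one angle by comparing a chord with its arc. For three angles they obtain a finer estimate from Jensen's inequality, a trace computation and a doubling argument [11, Lemmas 11, 12 and 16].
  - In motion planning it is standard to bound a displacement by adding the effects of the separate joint angles; see [7, Section 5.3.4] and [10].

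Our proof starts from the observation that all three families consist of affine images of a fixed set. The comparison of images in [8, Lemma 7] therefore applies to boxes and balls too, and no Hausdorff distance has to be computed. For rotations we turn one angle at a time and compare chord with arc, as in [7, 10, 11], so the matrices are never multiplied out or differentiated. These devices are not new. Our contribution is to combine them so that a single lemma replaces Lemmas 2–9 of [8], while the coefficient $6\sqrt3+\sqrt6\approx12.84$ in (2) drops to $3$.

Section 2 contains the lemma and Section 3 applies it to the three families. These two sections are the entire proof.

Sections 4 and 5 are complements. They concern two questions raised at the end of [8]: better constants, and search domains for non-convex sets.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm, and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ is the standard basis of $\mathbb R^3$.

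## 2. Hausdorff Matching and Affine Images of a Fixed Set

**LEMMA 1.** *Let $K_0\in\mathcal H(\mathbb R^N)$ and $P\subset\mathbb R^m$. Let $A(\mathbf p)$, $\mathbf p\in P$, be $N\times N$ matrices such that*

$$\|A(\mathbf p)\mathbf v-A(\mathbf p')\mathbf v\|\leqslant\lambda\|\mathbf p-\mathbf p'\|\qquad(\mathbf v\in K_0,\ \ \mathbf p,\mathbf p'\in P).$$

*Then the family $K(\mathbf s)=A(\mathbf p)K_0+\mathbf t$, where $\mathbf s=(\mathbf p,\mathbf t)\in P\times\mathbb R^N$, is Lipschitz continuous with constant $\sqrt{1+\lambda^2}$. So is the function (1), for every target $K^*$.*

*Proof.* For each $\mathbf v\in K_0$, pair $A(\mathbf p)\mathbf v+\mathbf t\in K(\mathbf s)$ with $A(\mathbf p')\mathbf v+\mathbf t'\in K(\mathbf s')$. By the triangle and Cauchy–Schwarz inequalities, their distance is at most

$$\lambda\|\mathbf p-\mathbf p'\|+\|\mathbf t-\mathbf t'\|\leqslant\sqrt{1+\lambda^2}\,\|\mathbf s-\mathbf s'\|.$$

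Every point of either set belongs to such a pair, so the same bound holds for $H(K(\mathbf s),K(\mathbf s'))$. Finally, $|F(\mathbf s)-F(\mathbf s')|\leqslant H(K(\mathbf s),K(\mathbf s'))$ because $H$ is a metric. □

## 3. Lipschitz Continuity of the Three Set Families in $\mathbb R^3$

### 3.1. AXIS-PARALLEL BOXES

**THEOREM 1.** *The family $\mathcal A$ of boxes $\mathbf a+[0,d_1]\times[0,d_2]\times[0,d_3]$, with $\mathbf a\in\mathbb R^3$ and $\mathbf d\in[0,\infty)^3$, is Lipschitz continuous with constant $\sqrt2$.*

*Proof.* The box is $\operatorname{diag}(\mathbf d)K_0+\mathbf a$, where $K_0=[0,1]^3$. For $\mathbf v\in K_0$ we have $\sum_i(d_i-d_i')^2v_i^2\leqslant\|\mathbf d-\mathbf d'\|^2$. Apply Lemma 1 with $\lambda=1$. □

### 3.2. BALLS

**THEOREM 2.** *The family $\mathcal B$ of closed balls with center $\mathbf c\in\mathbb R^3$ and radius $r\geqslant0$ is Lipschitz continuous with constant $\sqrt2$.*

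*Proof.* The ball is $rK_0+\mathbf c$, where $K_0$ is the closed unit ball. For $\mathbf v\in K_0$ we have $\|r\mathbf v-r'\mathbf v\|\leqslant|r-r'|$. Apply Lemma 1 with $\lambda=1$. □

### 3.3. RIGID COPIES OF A COMPACT SET

Let $X(\alpha)$ and $Z(\alpha)$ be the rotations through the angle $\alpha$ about $\mathbf e_1$ and $\mathbf e_3$. The rotation with Euler angles $\theta=(\theta_1,\theta_2,\theta_3)$ is

$$R(\theta)\equiv Z(\theta_3)X(\theta_2)Z(\theta_1).$$

Every rotation of $\mathbb R^3$ has this form with $\theta\in\Theta\equiv[0,2\pi]\times[0,\pi]\times[0,2\pi]$; see [2, Chapter 4]. This fact only explains the choice of parameters, and the estimate below does not use it.

**THEOREM 3.** *Let $K_0\in\mathcal H(\mathbb R^3)$ and $\rho\equiv\max_{\mathbf v\in K_0}\|\mathbf v\|$. The family $\mathcal C$ of sets $R(\theta)K_0+\mathbf t$, with $\theta,\mathbf t\in\mathbb R^3$, is Lipschitz continuous with constant*

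$$\sqrt{1+3\rho^2}\leqslant1+3\mu.$$

*Proof.* Let $\mathbf v\in K_0$. Change $\theta_i$ to $\theta_i'$ while the other two angles stay fixed. The two fixed factors of $R$ are linear isometries, so $R(\theta)\mathbf v$ turns through the angle $|\theta_i-\theta_i'|$ on a circle of radius at most $\rho$. A chord is no longer than its arc, so the point is displaced by at most $\rho|\theta_i-\theta_i'|$. Changing the three angles in turn gives

$$\|R(\theta)\mathbf v-R(\theta')\mathbf v\|\leqslant\rho\sum_{i=1}^3|\theta_i-\theta_i'|\leqslant\sqrt3\,\rho\,\|\theta-\theta'\|.$$

Apply Lemma 1 with $\lambda=\sqrt3\,\rho$. The inequality in the statement follows from $\rho\leqslant\sqrt3\,\mu$. □

This completes the proof of the theorem of Llanas and Sainz, including the constants (2) and the Lipschitz property of (1). We remark that

- The proof of Theorem 3 does not depend on the choice of axes. It gives the same constant for yaw, pitch and roll.
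- If $K_0$ is the convex hull of finitely many points, then $\rho$ and $\mu$ can be computed from those points, since norms are convex.
- The proofs work unchanged in $\mathbb R^N$. The constant is $\sqrt2$ for boxes and balls, and $\sqrt{1+k\rho^2}$ for a product of $k$ rotations in fixed coordinate planes followed by a translation.

## 4. Best Lipschitz Constants

**PROPOSITION 1.** *The constant $\sqrt2$ in Theorems 1 and 2 cannot be lowered.*

*Proof.* In both families the parameter $\mathbf 0$ gives the set $\{\mathbf 0\}$. Take the box with $\mathbf a=\mathbf d=\mathbf e_1$, or the ball with $\mathbf c=\mathbf e_1$ and $r=1$. Its parameter vector has norm $\sqrt2$, and its Hausdorff distance from $\{\mathbf 0\}$ is $2$. □

Theorem 3 can be improved at the price of a differentiation. The estimate in the proof of [11, Lemma 16] already leads, through Lemma 1, to the constant $\sqrt{1+2\rho^2}$. The following constant is never larger, and it is exact for finite sets.

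**THEOREM 4.** *For every $K_0\in\mathcal H(\mathbb R^3)$, the family $\mathcal C$ of Theorem 3 is Lipschitz continuous with constant*

$$L_0\equiv\max_{\mathbf v\in K_0}\sqrt{1+2v_1^2+2v_2^2+v_3^2}.$$

*If $K_0$ is finite, no smaller constant is valid, even for $\theta$ restricted to $\Theta$.*

*Proof.* Fix $\mathbf v\in K_0$, and put $q=\sqrt{v_1^2+v_2^2}$ and $\mathbf g(\theta)=R(\theta)\mathbf v$. Differentiating one factor at a time gives the classical angular velocity formulas

$$\partial_1\mathbf g=R(\theta)(\mathbf e_3\times\mathbf v),\qquad \partial_2\mathbf g=(Z(\theta_3)\mathbf e_1)\times\mathbf g,\qquad \partial_3\mathbf g=\mathbf e_3\times\mathbf g. \tag{3}$$

Let $\mathbf n$ be a unit vector. Then $|\mathbf n\cdot\partial_1\mathbf g|\leqslant q$. The numbers $\mathbf n\cdot\partial_2\mathbf g$ and $\mathbf n\cdot\partial_3\mathbf g$ are the components of $\mathbf g\times\mathbf n$ along the orthonormal vectors $Z(\theta_3)\mathbf e_1$ and $\mathbf e_3$, so their squares add up to at most $\|\mathbf v\|^2$. By the mean value theorem,

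$$\mathbf n\cdot(\mathbf g(\theta)-\mathbf g(\theta'))\leqslant\sqrt{q^2+\|\mathbf v\|^2}\,\|\theta-\theta'\|.$$

Since $\mathbf n$ is arbitrary, Lemma 1 applies with $\lambda^2=L_0^2-1$.

Now let $K_0$ be finite and let $\mathbf v$ attain the maximum defining $L_0$. Choose $\theta_1\in[0,2\pi)$ so that $Z(\theta_1)\mathbf v=(0,q,v_3)$. Choose $\theta_2\in[0,\pi)$ so that $X(\theta_2)$ takes this vector to $\sigma\mathbf e_2$, where $\sigma=\pm\|\mathbf v\|$. Put $\theta_3=\pi$. At these angles $\mathbf g=-\sigma\mathbf e_2$, and (3) gives

$$\partial_1\mathbf g=q\,\mathbf e_1,\qquad\partial_3\mathbf g=\sigma\,\mathbf e_1.$$

For small $\tau\geqslant0$, consider the parameters

$$\mathbf s_\tau=\big(\theta+\tau(q,0,\sigma),\ \tau\mathbf e_1\big).$$

Their angles lie in $\Theta$, and $\|\mathbf s_\tau-\mathbf s_0\|=L_0\tau$. The image $\mathbf x_\tau\in K(\mathbf s_\tau)$ of $\mathbf v$ satisfies

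$$\mathbf x_\tau-\mathbf x_0=(q^2+\sigma^2+1)\tau\,\mathbf e_1+o(\tau)=L_0^2\tau\,\mathbf e_1+o(\tau).$$

As $K(\mathbf s_0)$ is finite, its nearest point to $\mathbf x_\tau$ is $\mathbf x_0$ when $\tau$ is small. Hence $H(K(\mathbf s_\tau),K(\mathbf s_0))\geqslant L_0^2\tau+o(\tau)$. Divide by $L_0\tau$ and let $\tau\to0$. □

For infinite sets $L_0$ need not be best. For example, a ball centered at the origin admits the constant $1$.

## 5. Search Domains for Arbitrary Compact Sets

Lipschitz optimization needs a compact parameter domain. Let $K^*\in\mathcal H(\mathbb R^3)$ lie in a closed ball with center $\mathbf o$ and diameter $\delta$, and let $J$ be the smallest axis-parallel box containing $K^*$. Write each family in the form $A(\mathbf p)K_0+\mathbf t$ of Section 3, and define

- ($\mathcal A$) $P_0=[0,2\delta]^3$ and $Q=[0,2\delta]^3$.
- ($\mathcal B$) $P_0=[0,\delta]$ and $Q=[-\delta,\delta]^3$.
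- ($\mathcal C$) $P_0=\Theta$ and $Q=[-\rho,\rho]^3$.

In each case $A(\mathbf p)K_0\subset Q$ for $\mathbf p\in P_0$, and $J-Q\equiv\{\mathbf x-\mathbf y:\mathbf x\in J,\ \mathbf y\in Q\}$ is a box.

**PROPOSITION 2.** *For $\mathcal A$, for $\mathcal B$, and for $\mathcal C$ with $\theta\in\Theta$, the function (1) attains its minimum, and all its minimizers lie in $D\equiv P_0\times(J-Q)$.*

*Proof.* Since $F$ is continuous and $D$ is compact, it is enough to show that each parameter outside $D$ is strictly worse than some parameter in $D$.

The families $\mathcal A$ and $\mathcal B$ contain $\{\mathbf o\}$, with $\mathbf p=\mathbf 0\in P_0$, and $H(K^*,\{\mathbf o\})\leqslant\delta/2$. Any member that fits at least as well lies within distance $\delta$ of $\mathbf o$, so it has $d_i\leqslant2\delta$ for all $i$, or $r\leqslant\delta$, respectively. We may therefore assume $\mathbf p\in P_0$ in all three cases.

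Suppose $\mathbf t\notin J-Q$. Obtain $\mathbf t'\in J-Q$ by moving each out-of-range coordinate of $\mathbf t$ to the nearest end of its interval. Then $\mathbf t'$ is strictly closer than $\mathbf t$ to every point of $J-Q$. In particular,

$$\|\mathbf x-(\mathbf y+\mathbf t')\|<\|\mathbf x-(\mathbf y+\mathbf t)\|\qquad(\mathbf x\in K^*,\ \ \mathbf y\in A(\mathbf p)K_0).$$

By compactness the gap has a positive lower bound, so $F(\mathbf p,\mathbf t')<F(\mathbf p,\mathbf t)$. □

We remark that

- Sliding the model towards the target is the idea of [8, Proposition 3]. It is also used in [9, Theorem 1], which already bounds the translation for rigid copies of non-convex sets.
- With $\delta$ as small as possible, the formulas for $\mathcal B$ and $\mathcal C$ are those obtained for convex sets in [8, Section 5]. For $\mathcal A$, the factor $2$ replaces the factor $1+\sqrt3$ found there.

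## 6. Conclusion

Boxes, balls and rigid copies are affine images of a fixed set, so their Lipschitz continuity can be checked one point at a time. For boxes and balls the check is immediate, and for rigid copies it is the comparison of a chord with its arc.

With a little more work, the same description gives the best constant for rigid copies of a finite set and compact search domains for arbitrary compact targets. We have not determined the best constant for rigid copies of a general infinite set, such as a solid polytope.
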